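# A Sharp Threshold for the Population Size with Which a (μ+1) ES Crosses a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Jägersküpper and Witt analyzed a (μ+1) evolution strategy (ES) with 1/5-rule on the SPHERE function. They asked whether its population helps when a gap of width $s$ surrounds the optimum. We answer this question for their algorithm and their function and determine the critical population size.

Let $\sqrt{\ln n}/n\ll s\ll1$, where $n$ is the dimension, and let all individuals start at the same constant distance from the optimum with the same mutation strength of order $1/n$. For almost every such start, there is an explicit constant $\theta^*>1/2$ with the following properties. If $\ln\mu\le(1-\varepsilon)\theta^*ns$, then with high probability the gap is never crossed. If $(1+\varepsilon)\theta^*ns\le\ln\mu\ll n$, then with high probability it is crossed with negligible delay.

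The constant comes from a limit theorem for the run on SPHERE, valid for $\sqrt{\ln n}\ll\ln\mu\ll n$ and $O(\mu n)$ steps. This theorem gives the asymptotically exact progress and diversity, and it shows that selection strongly biases the success counters of the 1/5-rule. For suitable starts and gaps, a population of size $n$ succeeds in $O(n^2)$ steps where polynomially many runs of the (1+1) ES fail. On wider gaps, the population beats every elitist single-parent strategy with isotropic mutations by a factor $e^{\Omega(ns)}$.

## 1 Introduction

A standard argument for populations in evolutionary algorithms (EAs) is that they can carry the search through regions of poor fitness. For pseudo-Boolean functions, the benefit of populations was made rigorous long ago, for example by Jansen and Wegener [9] and by Witt [15].

In continuous search spaces, the rigorous theory mainly concerns unimodal functions. Linear convergence is known for the (1+1) ES [1, 12] and for strategies that recombine their offspring into one search point [14]. Glasmachers [6] studies when the (1+1) ES converges prematurely. Population sizes for multimodal functions have been derived from approximate models [13].

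Less is known about strategies that keep several parents. Jägersküpper and Witt [8] showed that their (μ+1) ES needs $\Theta(\mu n)$ steps to halve the distance to the optimum of SPHERE. They also bounded the *bandwidth* of the population, the ratio of the largest to the smallest distance, by 2. They then proposed a function $f_s$ with a gap of width $s$, conjectured that the population helps on it, and left open which values of $s$ are suitable. Recently, Lengler and Ravi [10] estimated the progress of a (μ+1) ES in a translation-invariant model, which has neither adaptation nor local optima.

That model is a branching random walk with selection. The speed of such systems has been studied in [2, 4, 5, 11], and the prediction that their width is proportional to $\ln\mu$ goes back to Brunet and Derrida [4]. We take two standard tools from this area: the coupling by ranks [2, 5] and embedded Galton–Watson processes [3].

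In this paper, we settle the question about $f_s$. For $\sqrt{\ln n}/n\ll s\ll1$ and almost every start of the kind described in Section 2, the critical size among subexponential populations is
$$\mu=\exp\big((1+o(1))\,\theta^*ns\big),\qquad \theta^*=\frac14+\sqrt{\frac1{16}+\frac1{(\rho^*)^2}}.$$
Here $\rho^*/n$ is the mutation strength with which the population arrives at the gap. Determining $\rho^*$ requires an exact description of the 1/5-rule in a population. An individual inherits its success counter from ancestors that survived selection, and these were unusually successful. In a large population, the rule turns out to be balanced at a success probability of about $0.053$ rather than $0.2$. The resulting long mutations widen the population, which helps at the gap.

Section 2 defines the functions, the algorithm and a deterministic limit trajectory, and Section 3 collects the tools. In Section 4, we prove that the run on SPHERE follows this trajectory, and we determine the bandwidth. Sections 5 and 6 contain the lower and the upper bound on the critical population size. The upper bound also covers arbitrarily irregular obstacles. Section 7 compares the population with single-parent strategies.

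## 2 Fitness Landscape and Algorithm

The algorithm only compares function values, so we identify SPHERE with the Euclidean norm $|x|$ on $\mathbb R^n$. For $0<s<1$, the function proposed in [8] is
$$f_s(x):=\begin{cases}|x|+s&\text{if }|x|<1,\\ |x|&\text{otherwise.}\end{cases}$$
Every point of norm 1 is a local minimum, and every better point has norm less than $1-s$.

More generally, we call a measurable function $f$ an *$s$-obstacle* if $f(x)=|x|$ for $|x|\ge1$ and
$$|x|+s<|x'|\ \Longrightarrow\ f(x)<f(x')\qquad\text{for all }x,x'.\tag{1}$$
The function $f_s$ is an example. Inside the unit ball, an obstacle need be neither continuous nor symmetric.

An individual of the (μ+1) ES is a tuple $(x,\sigma,g,b)$, consisting of a search point, a mutation strength and two counters. One step works as follows.

1. Pick a parent $(x,\sigma,g,b)$ uniformly from the $\mu$ individuals.
2. Let $x':=x+\sigma G$, where $G$ is a standard normal vector in $\mathbb R^n$.
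3. If $f(x')\le f(x)$ (a *success*), increase $g$ by one. Otherwise increase $b$ by one.
4. If $g+b=n$, halve $\sigma$ if $g<n/5$ and double it otherwise, and then reset both counters to zero.
5. Add the mutant $(x',\sigma,g,b)$ and discard a worst of the $\mu+1$ individuals, breaking ties at random.

The parent also retains the updated values of $\sigma,g,b$. This is the algorithm of [8], and for $\mu=1$ it is the (1+1) ES with 1/5-rule.

A *start* is a pair of constants $r_0>1$ and $\rho_0>0$. All initial individuals have norm $r_0$, mutation strength $\rho_0r_0/n$ and zero counters. In general, we call $\sigma n/|x|$ the *normalized strength* of an individual.

**The limit trajectory.** Let $\Phi$ be the standard normal distribution function. For $\rho>0$, define
$$\theta:=\frac14+\sqrt{\frac1{16}+\frac1{\rho^2}},\qquad M:=e^{1-\theta^2\rho^2/2},\qquad v:=\frac M\theta,\qquad q:=\frac{\Phi(-\rho/2)+M\,\Phi(1/(\theta\rho))}{1+M}.\tag{2}$$
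The limit trajectory $(r,\rho,k,\gamma)(\tau)$ begins at $(r_0,\rho_0,0,0)$ and solves
$$r'=-vr,\qquad \rho'=v\rho,\qquad k'=1+M,\qquad \gamma'=(1+M)\,q.\tag{3}$$
A *phase* ends when $k$ reaches 1. Then $\rho$ is halved if $\gamma<1/5$ and doubled otherwise, and $k$ and $\gamma$ are reset to zero. A phase that ends with $\gamma=1/5$ is a *tie*. One unit of $\tau$ will correspond to $\mu n$ steps.

Let $\tau^*$ be the time at which $r=1$. The start is *regular* if no tie occurs before $\tau^*$ and no phase ends at $\tau^*$. In this case, we put $\rho^*:=\rho(\tau^*)$ and $\theta^*:=\theta(\rho^*)$.

**Fact 1** *Along the trajectory, $\rho$ is bounded and at least $\min\{\rho_0,3/2\}$. The time $\tau^*$ is finite, and Lebesgue-almost every start is regular. If $\rho_0\ge3/2$, then $1/2<\theta^*<0.963$.*

**Proof:** The product $\theta\rho$ increases from 1 to $\infty$ with $\rho$, so $M$ decreases. Now $q$ is a weighted mean of two decreasing functions, and the weight of the larger one decreases. Hence $q$ is strictly decreasing. At $\rho=3$, we have $\theta\rho=2$ and $q>0.23$. Thus $\rho$ is halved only when it exceeds 3. This gives the lower bound on $\rho$, and $\theta(3/2)<0.963$ gives the last claim.

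A phase lasts at most one time unit, $v$ is bounded, and $v,q\to0$ as $\rho\to\infty$. A large $\rho$ therefore grows by a factor below 2 during a phase and is then halved. So $\rho$ is bounded, $v$ is bounded away from zero, and $\tau^*<\infty$.

Parametrize a phase by $k$. Then $\rho(k)$ is strictly increasing in its initial value, and $\gamma(1)=\int_0^1q(\rho(k))\,dk$ is strictly decreasing in it. At most one initial value gives a tie, and every value has at most two predecessors. So only countably many $\rho_0$ ever lead to a tie. For each $\rho_0$, only countably many $r_0$ make $\tau^*$ the end of a phase. □

## 3 Preliminaries

We write $L:=\ln\mu$, and $a\ll b$ means $a=o(b)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We let the steps occur at the points of a Poisson process of rate $\mu$ and call a unit of time a *generation*. Every individual is then mutated at rate 1. If $\mu t\to\infty$, then $t$ generations contain $(1+o(1))\mu t$ steps w.h.p.

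The *position* of an individual is $y:=-n\ln|x|$, so larger positions are closer to the optimum. The extreme positions in the population are $y_{\min}$ and $y_{\max}$. For $\ell\ge0$, the population *holds* $(z,\ell)$ if at least $e^\ell$ individuals have position at least $z$. On SPHERE, this property is never lost.

With every mutation, we associate $\xi:=-\langle G,x\rangle/|x|$. This variable is standard normal and independent of the past, and
$$|x'|\ge|x|-\sigma\xi,\qquad\qquad |x'|\le|x|\iff \xi\ge\frac{\sigma|G|^2}{2|x|}.\tag{4}$$

**Lines.** We use a weighted form of the family trees of [8, 15]. A *line* follows an individual through time. Each mutation of this individual is an *event* on the line. After an event, the line continues either with the parent (a *stay*) or with the mutant (a *move*). It ends when its individual is discarded. The counters of an individual are driven by all events on its line, stays included.

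**Lemma 1** *The following holds for every $f$ and $\mu$, with time counted from any stopping time.*

1. *Give the individuals nonnegative weights. Multiply the weight of a line by $\alpha(\xi)\ge0$ at each stay and by $\beta(\xi)\ge0$ at each move, and let $\lambda:=\mathsf E\alpha+\mathsf E\beta-1<\infty$. If $W_t$ is the total weight of the population, then $e^{-\lambda t}W_t$ is a supermartingale.*
2. *Let $T\ge8L$. With probability at least $1-2e^{-T/5}$, every line satisfies $\sum(1+|\xi|)\le CT$, where the sum is over its events up to time $T$, and every line that reaches time $T$ has at least $T/10$ events.*

**Proof:** At rate 1, a weight $w$ is replaced by $w\alpha(\xi)+w\beta(\xi)$. Discarding only removes weight. This proves the first part.

For the second part, use initial weights 1. The upper bound follows from the maximal inequality with $\alpha=\beta=e^{1+|\xi|}$. It also covers a mutant that is about to be discarded, since we may stop before the discarding. For $\alpha=\beta=1/4$, we have $\lambda=-1/2$. So the expected number of lines at time $T$ with fewer than $T/10$ events is at most $\mu4^{T/10}e^{-T/2}\le e^{-T/5}$. □

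**Lemma 2** *On SPHERE, let the population hold $(z,\ell)$, and let $\ell\le\ell'\le L$. The probability that all normalized strengths stay below a given constant for $t$ generations, but the population then fails to hold $(z,\ell')$, is at most $4e^{\ell'-\ell-ct}$.*

**Proof:** By (4), each mutation succeeds with probability at least $c$. Until it reaches $\mu$, the number of individuals at positions at least $z$ therefore dominates a sum of $\lceil e^\ell\rceil$ Yule processes of rate $c$. At time $t$, each of them is geometric with parameter $e^{-ct}$, so it is below $2e^{\ell'-\ell}$ with probability at most $2e^{\ell'-\ell-ct}$. Markov's inequality bounds the probability that this happens to half of them. □

**Windows.** For the rest of this section, we assume
$$\sqrt{\ln n}\ll L\ll n.\tag{A}$$
W.h.p., all mutations of the first $n^2$ generations satisfy
$$|\xi|\le3\sqrt{\ln(\mu n)}\qquad\text{and}\qquad \big||G|^2/n-1\big|\le C\sqrt{\ln(\mu n)/n}.\tag{5}$$
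Under (5), a mutation with normalized strength $\tilde\rho=O(1)$ changes the position by
$$-\frac n2\ln\Big(1-\frac{2\tilde\rho\xi}n+\frac{\tilde\rho^2|G|^2}{n^2}\Big)=\tilde\rho\xi-\frac{\tilde\rho^2}2+o(1).\tag{6}$$

A *window* is a period of $T$ generations, $8L\le T\ll n$, that begins at a stopping time at which all individuals have

- the same $\sigma$,
- normalized strength $\rho+o(1)$ for a constant $\rho>0$, and
- counters with $g+b\le(1-\Omega(1))n$.

Inside a window, time is counted from its beginning. Put $Z:=\rho\xi-\rho^2/2$. By Lemma 1 and (6), the following holds w.h.p. for every $f$. No adaptation takes place in the window, positions change by $O(T)$, and all normalized strengths remain $\rho+o(1)$. Each mutation changes the position by $Z+o(1+|\xi|)$. Hence, on every line,
$$\text{change of position}=\sum_{\text{moves}}Z+o(T).\tag{7}$$

Let $\Lambda(\vartheta):=\mathsf Ee^{\vartheta Z}=e^{\rho^2(\vartheta^2-\vartheta)/2}$. The number $\theta$ in (2) solves $\rho^2(\theta-1/2)=1/\theta$, so it minimizes $\Lambda(\vartheta)/\vartheta$ over $\vartheta>0$. Moreover, $\Lambda(\theta)=M=\theta v$. Consequently, the function
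$$I(u):=\sup_\vartheta\big(\vartheta u-\Lambda(\vartheta)\big)$$
satisfies $I(v)=0$ and $I'(v)=\theta$.

We define the *height* of the population as $H:=\theta^{-1}\ln\sum_ie^{\theta y_i}$. Clearly,
$$y_{\max}\le H\le y_{\max}+L/\theta\qquad\text{and}\qquad y_{\min}\le H-L/\theta.\tag{8}$$

**Lemma 3** *In a window, for every $f$, w.h.p. $H_t\le H_0+vt+o(T)$ for all $t\le T$.*

**Proof:** Use Lemma 1 with initial weights $e^{\theta y_i}$, $\alpha=1$ and $\beta=e^{\theta Z}$. Then $\lambda=\theta v$. Apply the maximal inequality and (7). □

The next lemma says that the population can trade the size of a group of individuals for its speed.

**Lemma 4** *Let $u>0$, $\kappa>I(u)$ and $\eta>0$ be constants. Suppose that the population holds $(z,\ell)$ at some time in a window, and count time from there. Let $[0,T']$ lie in the window, and let $\ell-\kappa t\in[\eta L,(1-\eta)L]$ for all $t\le T'$. Then there is a constant $C$ with the following properties.*

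1. *On SPHERE, w.h.p. the population holds $(z+uT'-C,\ \ell-\kappa T'-C)$ at time $T'$.*
2. *On every $f$, w.h.p. either the same is true, or at some time $t\le T'$ an individual with position at least $z+ut-C$ is discarded.*

**Proof:** Consider one particle in a branching random walk without selection, in which every particle has children at rate 1, displaced by copies of $Z$. The expected number of particles beyond $uK$ at time $K$ is $e^K\mathsf P\{S_K>uK\}$, where $S$ is a compound Poisson process of rate 1 with jumps $Z$. By Cramér's theorem, this number is $e^{-K(I(u)+o(1))}$ as $K\to\infty$. Fix $K$ such that it exceeds $2e^{-\kappa K}$.

Now reduce all displacements by $1/B$, and abandon the whole family as soon as it has more than $B$ births or a birth with $|\xi|>B$. Let $Y\le B+1$ be the number of particles beyond $uK$ at time $K$. By monotone convergence, $\mathsf EY\ge2e^{-\kappa K}$ for a large constant $B$.

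Let $m_j:=\lceil e^{\ell-\kappa jK}\rceil$. Suppose that at time $jK$ there are $m_j$ individuals at positions at least $z+ujK$, and start $m_j$ such families at $z+ujK$. By Hoeffding's inequality, they have at least $m_{j+1}$ particles beyond $z+u(j+1)K$ at time $(j+1)K$, except with probability $\exp(-c\mu^\eta)$. There are at most $n$ values of $j$, and $\mu^\eta\gg\ln n$ by (A). It remains to link the particles to the population.

On SPHERE, let the particle of rank $i$ use the clock and the values $\xi$ of the individual of rank $i$, where ranks are counted from the largest position. This is possible since there are at most $(B+2)m_j\le\mu$ particles. We claim that the $i$th individual is never behind the $i$th particle. By (6), a mutant is not behind the corresponding new particle, so a birth preserves this property. Removing particles preserves it, and so does discarding the last of the $\mu+1$ individuals. This proves the first part.

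For the second part, let the families follow the actual descendants of $m_j$ chosen individuals. If one of these is discarded, continue its particle with independent randomness. At time $t$, all individuals that are followed have position at least $z+ut-C$. Unless such an individual is discarded, every particle is thus represented by an individual that is not behind it. □

## 4 The Run on SPHERE and the Diversity

**Theorem 1** *Consider the (μ+1) ES on SPHERE with $\sqrt{\ln n}\ll\ln\mu\ll n$. Let $\tau>0$ be a constant such that the limit trajectory has no tie up to time $\tau$. Then w.h.p. the following holds after $\lfloor\tau\mu n\rfloor$ steps.*

1. *All individuals have norm $r(\tau)+o(1)$.*

*If no phase ends at $\tau$, then in addition*

2. *all individuals have the same $\sigma$, normalized strength $\rho(\tau)+o(1)$, and $g+b=(k(\tau)+o(1))n$;*
3. *the bandwidth is $1+(1+o(1))\dfrac{\ln\mu}{\theta(\rho(\tau))\,n}$.*

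*The first two claims hold simultaneously for all $\tau$ in a compact interval on which their assumptions are met.*

**Proof:** Choose $T$ with $L+\ln n\ll T\ll n$. We first show that w.h.p. every line that passes through a whole window of length $T$

- advances by $(v+o(1))T$,
- has $(1+M+o(1))T$ events, and
- has $((1+M)q+o(1))T$ successes.

Let $\eta>0$ be small. By Lemma 2, the population holds $(y_{\max}(0),L/2)$ after $\eta T$ generations. Apply Lemma 4 with $u=v-\eta$ and $\kappa=0$ for $(1-2\eta)T$ generations, and then apply Lemma 2 once more. This gives $y_{\min}(T)\ge y_{\max}(0)+(v-O(\eta))T$. Conversely, Lemma 1 with initial weights 1, $\alpha=1$ and $\beta=e^{\theta Z}$ shows that no line advances by more than $(v+o(1))T$. This proves the first item.

Only lines with particular frequencies of events can be this fast. Let $\chi$ be a bounded function, let $F$ be the sum of $\chi(\xi)$ over the events of a line, and put
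$$m:=\mathsf E\chi(\xi)+\mathsf E\big[e^{\theta Z}\chi(\xi)\big].$$
For $\alpha=e^{\delta\chi}$ and $\beta=e^{\theta Z+\delta\chi}$, Lemma 1 gives $\lambda=\theta v+\delta m+O(\delta^2)$. Hence the expected number of lines with $\sum_{\text{moves}}Z\ge(v-o(1))T$ and $F\ge(m+\eta)T$ is at most
$$\mu\exp\big((-\delta\eta+O(\delta^2)+o(1))T\big).$$
This tends to zero for small $\delta>0$. The same applies to $-\chi$. By (7), w.h.p. all lines through the window therefore have $F=(m+o(1))T$.

The choice $\chi=1$ gives the second item. By (4) and (5), the indicator of a success lies between the indicators of $\xi\ge\rho/2+\eta$ and of $\xi\ge\rho/2-\eta$. As $\eta\to0$, the corresponding values of $m$ both tend to
$$\Phi(-\rho/2)+M\Phi(\theta\rho-\rho/2)=(1+M)q.$$
This gives the third item. By passing to convergent subsequences, we see that all three estimates are uniform for $\rho$ in a compact subset of $(0,\infty)$.

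Next, divide the run into periods of length $T$. Let $[\rho_-,\rho_+]\subset(0,\infty)$ contain the range of $\rho$ on the limit trajectory, and stop the run if a normalized strength leaves $[\rho_-/4,4\rho_+]$. The estimates below show that w.h.p. this does not happen. By Lemmas 1 and 2 and a union bound, w.h.p. in every period each line has $O(T)$ events and moves by $O(T)$, and the final $y_{\min}$ is at least the initial $y_{\max}$. In particular, $y_{\max}-y_{\min}=O(T)$ throughout.

For an individual, let $N$ and $S$ be the total numbers of events and of successes on its line since the start. Let $0=\tau_0<\tau_1<\cdots$ be the phase boundaries of the limit trajectory. We show by induction on $j$ that, up to time $\tau_jn$, the values $|x|$, $N/n$ and $S/n$ of all individuals are within $o(1)$ of the limit values. The limit values of $N/n$ and $S/n$ are $k$ and $\gamma$ without resets.

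Assume this for $j$, and let $\varepsilon>0$ be small. By Lemma 1, at time $(\tau_j+\varepsilon)n$ every individual has $N/n\in[j+c\varepsilon,j+C\varepsilon]$. So it has undergone exactly $j$ adaptations. On its line, event number $in$, for $i\le j$, is only $o(n)$ events away from time $\tau_in$. Each adaptation was therefore based on a number of successes within $o(n)$ of the limit value. As there are no ties, all decisions agree with those of the trajectory, and all individuals have the same $\sigma$. Their three values are within $O(\varepsilon)$ of the limit values.

The subsequent periods are windows as long as all counters satisfy $g+b\le(1-\varepsilon)n$. By Markov's inequality, w.h.p. the three items fail in only $o(n/T)$ of them. The normalized strength is $\sigma ne^{y/n}$. Hence, along every line, $(y,N,S)/n$ follows an Euler scheme for (3) with step length $T/n$ and total error $o(1)$. By Gronwall's inequality, the deviation from the trajectory remains $O(\varepsilon)$. In particular, the condition on the counters holds until time $(\tau_{j+1}-O(\varepsilon))n$. By Lemma 1, the rest of the phase contributes $O(\varepsilon)$. Since $\varepsilon$ was arbitrary, the induction is complete, and the first two claims follow.

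For the third claim, take $\eta>0$ and the constant $A$ of Lemma 5 below. Begin a window $\lceil(A+\eta)L\mu\rceil$ steps before the step in question. W.h.p., that step occurs between the times $AL$ and $(A+2\eta)L$ of the window. Put $h:=H_0+vAL$. Lemma 5 gives lower bounds on $y_{\max}$ and $y_{\min}$, and Lemma 3 with (8) gives upper bounds. Together they yield
$$y_{\max}=h+O(\eta L),\qquad y_{\min}=h-L/\theta+O(\eta L).$$
The bandwidth is $e^{(y_{\max}-y_{\min})/n}$, and $\eta$ was arbitrary. □

It remains to show that the population spreads to its full width, whatever its shape at the beginning of a window.

**Lemma 5** *For every $\eta>0$, there are constants $A$ and $\eta'\in(0,1/2)$ with the following property. After a window of length $AL$ on SPHERE, w.h.p. the population holds $(h-\eta L,\eta'L)$ and satisfies $y_{\min}\ge h-L/\theta-\eta L$, where $h:=H_0+vAL$.*

**Proof:** If the population holds $(z,\ell)$ at time $t$, call $z+\ell/\theta-vt$ the *value* of this pair. Let $y_1\ge\dots\ge y_\mu$ be the initial positions. Since
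$$e^{\theta H_0}\le(1+L)\max_i\,i\,e^{\theta y_i},$$
the initial population holds a pair of value at least $H_0-o(L)$.

Let $\varepsilon>0$ be small. The constants in $O(\varepsilon)$ will depend on $\rho$ only. By decreasing $\ell$, or by applying Lemma 2 for $O(\varepsilon L)$ generations, we arrange that $\ell\in[2\varepsilon L,(1-2\varepsilon)L]$. This reduces the value by $O(\varepsilon L)$.

Choose $\delta\in(0,v)$ so small that $I(v\pm\delta)<\pm\theta\delta+\varepsilon\delta$. We use Lemma 4 in three ways.

- With $u=v+\delta$ and $\kappa=(\theta+\varepsilon)\delta$, we can decrease $\ell$ to $2\varepsilon L$.
- With $u=v-\delta$ and $\kappa=-(\theta-\varepsilon)\delta$, we can increase $\ell$ to $(1-2\varepsilon)L$.
- With $u=v-\varepsilon/A$ and $\kappa=0$, we can let up to $AL$ generations pass at a loss of at most $\varepsilon L$.

Each of the first two operations takes at most $L/((\theta-\varepsilon)\delta)$ generations and loses value at rate $\varepsilon\delta/\theta$. Its total loss is thus $O(\varepsilon L)$. The additive constants of Lemma 4 are negligible.

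Choose $A$ large enough to accommodate these operations. The first operation, followed by the third, gives a pair with $\ell=2\varepsilon L-O(1)$ and value at least $H_0-O(\varepsilon L)$ at time $AL$. The second and the third operation, followed by $O(\varepsilon L)$ generations of Lemma 2, give such a pair with $\ell=L$. For small $\varepsilon$ and $\eta':=\varepsilon$, these are the two claims. □

The frequency $q$ recorded by the counters is much larger than the success probability $\Phi(-\rho/2)$ of a mutation. The equation $q=1/5$ has the solution $\rho\approx3.23$, whereas $\Phi(-\rho/2)=1/5$ gives $\rho\approx1.68$.

We can now describe the population as it arrives at an obstacle. From here on, $\theta$, $v$ and $H$ refer to $\rho=\rho^*$.

**Lemma 6** *Assume (A), let the start be regular, and let $f$ be an obstacle. For every $\eta>0$, there are a constant $\eta'\in(0,1/2)$ and a stopping time $t_1$ such that w.h.p. the following holds. We have $t_1=(\tau^*+o(1))n$, no point of norm less than 1 has been sampled by time $t_1$, and a window with $\rho=\rho^*$ can begin at $t_1$. At this time, $H\le0$, the population holds $(-\eta L,\eta'L)$, and $y_{\min}\ge-L/\theta^*-\eta L$.*

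**Proof:** Consider the run on SPHERE, and take $A$ and $\eta'$ from Lemma 5 for $\eta/4$. Let $t_0$ be the first time at which $H\ge-(vA+\eta/2)L$. By (8) and Theorem 1, $t_0=(\tau^*+o(1))n$, and a window with $\rho=\rho^*$ can begin there. By (5), (6) and (A), one step raises $H$ by $o(L)$.

Put $t_1:=t_0+AL$. Then $h=-\eta L/2+o(L)$ in Lemma 5, and Lemmas 3 and 5 give the three bounds. Since $y_{\max}$ never decreases and $y_{\max}\le H\le0$, no point of norm less than 1 has been sampled. Up to $t_1$, the run on $f$ is therefore the same as the run on SPHERE. □

## 5 Lower Bound on the Population Size

We say that the ES *enters* when a point of norm less than 1 survives selection for the first time. Without entering, the ES never finds a point better than the local minima of $f_s$. The following theorem concerns the entire infinite run.

**Theorem 2** *Consider the (μ+1) ES on $f_s$, where $\mu\ge1$ and $\sqrt{\ln n}/n\ll s<1$.*

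1. *For $\mu=1$, the probability of ever entering is $\exp(-\Omega(\min\{n,n^2s^2\}))$.*
2. *For every start, there is a constant $c_0>0$ such that w.h.p. the ES never enters if $\ln\mu\le c_0ns$.*
3. *If $s\ll1$, the start is regular, and $\ln\mu\le(1-\varepsilon)\theta^*ns$ for a constant $\varepsilon>0$, then w.h.p. the ES never enters.*

**Proof:** Call a mutation *$\Delta$-long* if $\sigma\xi\ge\Delta$. By (4), only such mutations can reduce the norm by $\Delta$ or more. For $\mu=1$, entering requires an $s$-long mutation. So the first claim follows from Lemma 7 below.

In the other two cases, we may assume $c_0\le1/2$. For every constant $\delta>0$, Lemma 7 then shows that w.h.p. all mutation strengths are $O(1/n)$ and no mutation is $\delta s$-long, up to and including the step of entering. It therefore suffices to show that the ES does not enter before all norms lie in $[1,1+(1-\delta)s]$. Indeed, the worst fitness in the population never increases. From that time on, a point of the unit ball can survive only if its norm is at most $1-\delta s$, and creating it would require a $\delta s$-long mutation.

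For the second claim, we may assume $r_0>1+s/2$, since otherwise the condition holds initially with $\delta=1/2$. Consider the first time at which the smallest norm is at most $1+s/2$. If there is no such time, the ES never enters. As no mutation is $s/6$-long, the smallest norm is then at least $1+s/3$.

Let $T:=c_1ns$. By (4) and Lemma 1, w.h.p. all points sampled in the next $T$ generations have norm at least $1+s/3-CT/n$. This exceeds 1 for a small constant $c_1$, so the run is the same as on SPHERE. By Lemma 2, all norms are at most $1+s/2$ after these generations, except with probability $4\mu e^{-cT}$. If $c_0$ is small enough, then $T\ge8L$ and this probability tends to zero. This proves the second claim.

For the third claim, the second allows us to assume $L>c_0ns$. Then (A) holds. At the time $t_1$ of Lemma 6, w.h.p. all norms lie between 1 and
$$\exp\big((1/\theta^*+\eta)L/n\big)\le1+(1-\varepsilon/2)s,$$
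provided that $\eta$ is small enough. □

We still have to exclude long mutations. A union bound over the steps is not available, because there are infinitely many. We show instead that the mutation strengths are summable until the ES enters. Potentials that combine distance and mutation strength have been used for the (1+1) ES, for example in [1]. Here the potential must also account for the inherited counters and for the copies made by reproduction.

**Lemma 7** *Consider the (μ+1) ES on $f_s$ with any $\mu\ge1$, and let $\Delta\ge1/n$. Except with probability*
$$\mu e^{-n}+C\mu n^4e^{-c(n\Delta)^2},$$
*all mutations up to and including the step of entering have $\sigma\le C/n$, and none of them is $\Delta$-long.*

**Proof:** Here we count steps rather than generations, and we set all potentials to zero when the ES enters. Before that, all norms lie in $[1,r_0]$, and $D:=\sum_i(|x_i|-1)$ does not increase.

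Fix the parent $(x,\sigma,g,b)$ of a step. Let $w$ be the largest norm in the population, and put
$$p:=\mathsf P\{1\le|x'|\le w\},\qquad p':=\mathsf P\{1\le|x'|\le|x|\}\le p.$$
The variable $|x'|/\sigma$ has a noncentral chi distribution. This is a mixture of central chi distributions, whose densities are at most 1. So the density of $|x'|$ is at most $1/\sigma$, and
$$\text{the expected decrease of }D\text{ is at least }p^2\sigma/2.\tag{9}$$

Give each individual the potential
$$\varphi:=n\sigma\,2^{(9g-b)/n}\in[n\sigma/2,\ 2^9n\sigma].$$
A success multiplies $\varphi$ by $2^{9/n}$, and a failure multiplies it by $2^{-1/n}$. An adaptation does not increase $\varphi$. Indeed, for $g+b=n$, the exponent $(9g-b)/n$ is always at least $-1$, and it is at least $1$ if $g\ge n/5$.

*The mutation strengths are bounded.* After the step, parent and mutant together contribute at most $(1/2+2\cdot4^9p')\varphi^{2n}$ to $\sum_i\varphi_i^{2n}$ in expectation. If $p'\le4^{-10}$, this sum does not increase in expectation.

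If $p'>4^{-10}$, then (4) and $|x|\le r_0$ imply $n\sigma\le C$. The increase of the sum is then at most $C^n\sigma$, while $D$ decreases by at least $c\sigma$ in expectation by (9). Hence
$$\sum_i\varphi_i^{2n}+C_1^nD$$
is a supermartingale for a large constant $C_1$. Its initial value is at most $\mu C^n$. By the maximal inequality, there is a constant $C_2$ such that all individuals always have $n\sigma\le C_2$ before entering, except with probability $\mu e^{-n}$.

*The mutation strengths are summable.* A mutant that is discarded at once is almost surely a failure. In this case, $\sum_i\varphi_i$ decreases by at least $\varphi/(2n)$, and the same is true if the ES enters. Otherwise, which has probability $p$, the sum increases by at most $2\varphi$. Its expected change is thus at most $\varphi\,(3p-1/(2n))$.

If $p\le1/(12n)$, this is at most $-\varphi/(4n)$. If $p>1/(12n)$, then $D$ decreases by at least $c\varphi/n^3$ in expectation by (9). In both cases, for a large constant $C_3$, the potential
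$$\sum_i\varphi_i+C_3n^3D$$
decreases by at least $\varphi/(4n)$ in expectation. It is nonnegative and initially $O(\mu n^3)$. Summing over all steps up to and including the step of entering, we obtain
$$\mathsf E\sum_{\text{steps}}n\sigma=O(\mu n^4).$$

Finally, a mutation with $n\sigma\le C_2$ is $\Delta$-long with probability at most
$$\frac\sigma\Delta\,e^{-\Delta^2/(2\sigma^2)}\le n\sigma\,e^{-(n\Delta)^2/(2C_2^2)}.$$
Summing this over the steps proves the lemma. □

## 6 Upper Bound on the Population Size

Above the threshold, the leading individuals are so far ahead of the last ones that no obstacle can make them look worst. We show that some of their descendants keep this lead while passing through the obstacle.

**Theorem 3** *Let the start be regular, let $\sqrt{\ln n}/n\ll s\ll1$, and let $(1+\varepsilon)\theta^*ns\le\ln\mu\ll n$ for a constant $\varepsilon>0$.*

1. *For every $s$-obstacle and every constant $A$, w.h.p. the population contains a point of norm at most $1-As$ within $(\tau^*+o(1))\mu n$ steps.*
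2. *On $f_s$, w.h.p. the whole population has norm less than $1-s$ within $(\tau^*+o(1))\mu n$ steps. Moreover, for $\tau>\tau^*$, Theorem 1 holds with $f_s$ in place of SPHERE.*

**Proof:** Condition (A) holds. Put $\eta:=\varepsilon/(4\theta^*(1+\varepsilon))$. At the time $t_1$ of Lemma 6, begin a window of length $A'L$, where $A'$ is a large constant. By Lemma 3 and (8), w.h.p.
$$y_{\min}(t)\le vt-L/\theta^*+o(L)$$
throughout the window.

By (1), the norm of a discarded individual is at least the largest norm in the population minus $s$. All norms in the window are $1+o(1)$. Hence an individual discarded at time $t$ has position at most
$$y_{\min}(t)+(1+o(1))ns\ \le\ vt-\frac L{\theta^*}+\frac L{(1+\varepsilon)\theta^*}+o(L)\ \le\ vt-3\eta L.\tag{10}$$

At the beginning of the window, the population holds $(-\eta L,\eta'L)$. Apply the second part of Lemma 4 with $u=v-\eta/A'$ and $\kappa=0$. Its second alternative requires that an individual with position at least
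$$-\eta L+ut-C\ge vt-2\eta L-C$$
be discarded at some time $t$, which (10) excludes. So w.h.p. the window ends with an individual at position at least $(vA'-3\eta)L$. For large $A'$, this position is at least $2Ans$, and the norm is at most $e^{-2As}\le1-As$. Since $A'L\ll n$, the first claim follows.

On $f_s$, take $A=2$. Individuals of norm at most $1-2s$ are better than all others, so the proof of Lemma 2 applies to their number. W.h.p., they form the whole population after another $O(L)$ generations. From then on, the run is the same as on SPHERE, because on both functions a mutant of norm at least 1 is a failure and is discarded at once.

Since time $t_1$, positions and counters have changed by $O(L)=o(n)$, and no adaptation has occurred. The population is thus still within $o(1)$ of the limit trajectory, and the induction in the proof of Theorem 1 continues from there. □

## 7 Discussion

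By Theorem 1, the population arrives at the gap with bandwidth $1+(1+o(1))\ln\mu/(\theta^*n)$. Up to lower-order terms, Theorems 2 and 3 thus say that it crosses the gap exactly if this bandwidth exceeds $1+s$. This confirms the mechanism suggested in [8] and shows that it is also necessary. It also identifies the gaps that polynomial populations can handle: those of width $O((\ln n)/n)$.

**Corollary 1** *Let the start be regular with $\rho_0\ge3/2$, and let $s=(\ln n)/n$. With $\mu=n$, the (μ+1) ES crosses the gap of $f_s$ in $O(n^2)$ steps w.h.p. The (1+1) ES with the same start ever crosses it only with probability $n^{-\Omega(\ln n)}$. Hence polynomially many independent runs of unlimited length all fail w.h.p.*

**Proof:** Combine Fact 1 with Theorems 2 and 3. □

One might suspect that the population only compensates for a weakness of the 1/5-rule. This is not the case. By an *elitist single-parent strategy*, we mean an algorithm that keeps one search point, starts outside the unit ball, and replaces its point only by a mutant that is at least as good. Its mutations are isotropic, but their lengths may depend on the entire history and on full knowledge of $f_s$. This includes every (1+λ) ES with isotropic mutations, under any adaptation rule.

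**Corollary 2** *Let the start be regular with $\rho_0\ge3/2$, and let $(\ln n)/n\ll s\ll1$. With $\mu=\lceil e^{0.97ns}\rceil$, the (μ+1) ES crosses the gap of $f_s$ within $e^{0.98ns}$ evaluations w.h.p. Every elitist single-parent strategy w.h.p. needs more than $e^{0.99ns}$ evaluations.*

**Proof:** The first statement follows from Fact 1 and Theorem 3.

Exponential bounds for one isotropic mutation are known [7, 8]. We need an explicit exponent. The function $|x|^{2-n}$ is superharmonic for $n\ge3$, so every isotropic mutation satisfies $\mathsf E|x'|^{2-n}\le|x|^{2-n}$. A parent with $|x|\ge1$ can be replaced by a point $x'$ of the unit ball only if
$$|x'|\le\min\{1,\,|x|-s\}\le|x|/(1+s).$$
By Markov's inequality, this has probability at most $(1+s)^{2-n}=e^{-(1-o(1))ns}$. A union bound over the evaluations completes the proof. □

The advantage comes from the inequality $\theta^*<1$, which is equivalent to $\rho^*>\sqrt2$. The biased counters maintain this inequality, since the limit trajectory never halves a normalized strength below 3.

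## Conclusion

We have determined the population size with which the (μ+1) ES of Jägersküpper and Witt crosses the gap of their function $f_s$. For regular starts, subexponential populations and $\sqrt{\ln n}/n\ll s\ll1$, the logarithm of the critical size is $(1+o(1))\theta^*ns$. Smaller populations stay outside forever, and larger ones pass with negligible delay. The proof also yields the asymptotically exact progress and bandwidth on SPHERE over $O(\mu n)$ steps.

For gaps of constant width, Theorem 2 shows that an exponential population is necessary, but we have not determined the exponent. In that regime, lines with different histories of adaptation may coexist for a long time, and our limit theorem does not apply. It also remains open how the threshold changes when obstacles fill the whole way to the optimum, since they can then influence the counters.

## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In *Proceedings of GECCO*, 2018.

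[2] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298, 2010.

[3] J. D. Biggins. Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, 14, 1977.

[4] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

[5] R. Durrett and D. Remenik. Brunet–Derrida particle systems, free boundary problems and Wiener–Hopf equations. *Annals of Probability*, 39, 2011.

[6] T. Glasmachers. Global convergence of the (1+1) evolution strategy. arXiv:1706.02887.

[7] J. Jägersküpper. *Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations.* Dissertation, Universität Dortmund, 2006.

[8] J. Jägersküpper and C. Witt. Runtime analysis of a (μ+1) ES for the Sphere function. Technical Report CI-197/05, SFB 531, Universität Dortmund, 2005. Conference version in *Proceedings of GECCO*, 2005.

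[9] T. Jansen and I. Wegener. On the utility of populations. In *Proceedings of GECCO*, pages 1034–1041, 2001.

[10] J. Lengler and R. R. Ravi. Runtime analysis of the (μ+1)-ES in a homogenous progress model. arXiv:2606.13323.

[11] P. Maillard. Speed and fluctuations of N-particle branching Brownian motion with spatial selection. *Probability Theory and Related Fields*, 166, 2016.

[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467.

[13] L. Schönenberger and H.-G. Beyer. On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function. In *Proceedings of GECCO*, 2023.

[14] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847.

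[15] C. Witt. An analysis of the (μ+1) EA on simple pseudo-Boolean functions. In *Proceedings of GECCO*, LNCS 3102, pages 761–773, 2004.
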